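\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Tests of exogeneity in duration models with fewer instrument values than treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Suppose that a right censored duration follows the nonseparable model $T=\varphi(Z,U)$, where the treatment $Z$ takes $d_z$ values, an instrument $W$ takes $d_w$ values, and the selection probabilities $\PP(Z=z\mid U=u,W=w)$ are bounded away from zero. Crommen, Florens and Van Keilegom (2025) test the exogeneity of $Z$ assuming that the model is identified, and state that this requires $d_w\ge d_z$. We show that a three-valued instrument can identify the model for any $d_z$. For $d_z>3$ and real analytic selection probabilities, we characterize exactly when it does. A binary instrument never does if $d_z\ge3$ and the selection probabilities are continuous. We then determine the minimax rate for detecting endogeneity in a class of these identified models. Censoring is conditionally independent, and endogeneity is measured in supremum norm over a range of ranks with sufficient follow-up. If the null hypothesis includes exogenous models that are not identified, the rate is $n^{-1/4}$, and the Kolmogorov--Smirnov statistic of Crommen et al.\ attains it. If the null hypothesis is restricted to the same class as the alternatives, the rate is $(\log n/n)^{1/3}$, and a new test attains it.
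\end{abstract}

\section{Introduction}

A labor market experiment may randomize two or three levels of encouragement, after which the participants sort themselves into a much larger number of programs. Comparing Kaplan--Meier curves across programs gives causal effects if this sorting is exogenous. We ask whether so coarse an instrument can be used to test exogeneity, and how small a departure from it can be detected.

We work with the model
\begin{equation}\label{model}
T=\varphi(Z,U),\qquad U\sim\mathcal U[0,1],\qquad W\indep U,
\end{equation}
where $\varphi(z,\cdot)$ is strictly increasing on $(0,1)$. The treatment $Z$ takes $d_z$ values and the instrument $W$ takes $d_w\ge2$ values. The data are $n$ independent copies of $(Y,\Delta,W,Z)$, where $Y=\min\{T,C\}$ and $\Delta=1(T\le C)$ for a censoring time $C$. The treatment is exogenous if $Z\indep U$. We leave out categorical covariates, since the results apply within each of their cells.

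Building on F\`eve, Florens and Van Keilegom (2018), Crommen, Florens and Van Keilegom (2025), henceforth CFV, test whether the conditional rank $V_T=F_{T\mid Z}(T\mid Z)$ is independent of $W$. Their Proposition 1 shows that this is equivalent to exogeneity when model \eqref{model} is identified, and they state that identification requires the order condition $d_w\ge d_z$. Their tests detect dependence of size $n^{-1/2}$ between $V_T$ and $W$.

The order condition comes from counting: at each quantile, the model gives $d_w$ equations for $d_z$ unknowns. Our first result is that it is not necessary. Three instrument values can identify $\varphi$ for any number of treatments, because one of the equations can act as a sum of squares. For $d_w=3<d_z$ and positive, real analytic selection probabilities, we give a necessary and sufficient condition. At each rank, the instrument must move individuals between one treatment and all the others, in proportions that do not depend on the instrument value, and the relative strength of the instrument values must vary with the rank. This is a special structure, but it arises in a standard two-stage choice model. If the selection probabilities are positive and continuous and $d_z\ge3$, three values is the minimum.

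Our second result gives the price of dropping the order condition. We consider alternatives that satisfy a uniform version of the identification condition, under conditionally independent censoring and on a range of ranks with sufficient follow-up. No test that keeps its level under the null hypothesis of CFV detects endogeneity of size $o(n^{-1/4})$ uniformly, and their Kolmogorov--Smirnov statistic attains the rate $n^{-1/4}$. If the same condition is also imposed under the null hypothesis, the optimal rate becomes $(\log n/n)^{1/3}$. Along the way we sharpen the $o_p(n^{-1/2})$ bound of CFV for the estimated distribution of $V_T$ to its exact order $n^{-1}$.

Identification of \eqref{model} with a discrete treatment is usually derived from rank or completeness conditions that imply $d_w\ge d_z$ (Chernozhukov and Hansen, 2005; Beyhum, Florens and Van Keilegom, 2022). The results we know for smaller instruments restrict the model or use further variation. Torgovitsky (2015) and D'Haultf{\oe}uille and F\'evrier (2015) consider a continuous treatment with a first stage that is monotone in a scalar error. Loh (2019) obtains generic identification from a binary instrument under additive separability. Caetano and Escanciano (2021) and Feng (2020) exploit covariates, and we borrow from the latter the view of $\varphi$ as a monotone solution path. Our condition concerns the true distribution only: $\varphi$ is unique among all models of the form \eqref{model}. The rate $n^{-1/4}$ is familiar from parametric models that are identified at second order (Sargan, 1983; Rotnitzky et al., 2000; Dovonon and Renault, 2013). Exogeneity tests for mean regression include Blundell and Horowitz (2007) and Song and Yuan (2026). The preprint arXiv:2612.48573 studies minimax tests in quantile instrumental variable models, with separation measured by the violation of the moment condition. We measure it by the endogeneity itself.

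Section \ref{sectests} gives the identification result and the test statistics. The minimax rates are in Section \ref{secrates}, and Section \ref{secconc} concludes. The longer proofs are in the Appendix.

\section{The test statistics}\label{sectests}

Let $Z\in\{0,\dots,K\}$, so that $d_z=K+1$, and let $W\in\{0,\dots,d_w-1\}$. The selection probabilities and their integrals are
$$q_{z\mid w}(u)=\PP(Z=z\mid U=u,W=w),\qquad Q_{z\mid w}(t)=\int_0^tq_{z\mid w}(u)\,du.$$
For a constant $\kappa>0$, we assume the following.
\begin{enumerate}[label=(B\arabic*)]
\item Each $\varphi(z,\cdot)$ is continuous, $\PP(W=w)\ge\kappa$, and $q_{z\mid w}(u)\ge\kappa$ for all $z,w,u$.\label{B1}
\end{enumerate}
We use the definition of identification in Assumption (A0) of CFV. The model is \emph{identified} if every representation $T=\tilde\varphi(Z,\tilde U)$ of the form \eqref{model} has $\tilde U=U$ a.s.\ and $\tilde\varphi=\varphi$. The competing representation need not satisfy any of our assumptions.

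\subsection{Identification}

The effect of the instrument on treatment $z$ at rank $u$ is the vector
$$\bb_z(u)=\big(q_{z\mid w}(u)-q_{z\mid 0}(u)\big)_{w=1,\dots,d_w-1},\qquad\text{with }\sum_z\bb_z(u)=0.$$
Let $d_w=3$. We call a closed interval $J\subseteq[0,1]$ of positive length a \emph{single-channel interval} if there are a basis $e_1,e_2$ of $\mathbb R^2$, a strictly increasing function $\lambda:J\to\mathbb R$ and a treatment $z_0$ such that, for almost all $u\in J$,
\begin{equation}\label{channel}
\bb_z(u)=a_z(u)\{e_1+\lambda(u)e_2\}\quad\text{for all }z,
\end{equation}
where the scalars $a_z(u)$ are positive for all $z\ne z_0$.

\begin{theorem}\label{TH1}
Assume \ref{B1} and $d_w<d_z$.
\begin{enumerate}[label=(\roman*)]
\item If $d_w=3$ and $[0,1]$ is a finite union of single-channel intervals, then the model is identified.
\item Let $d_w=3$. If the $q_{z\mid w}$ are continuously differentiable and the model is identified, then every open subinterval of $[0,1]$ contains a single-channel interval. If the $q_{z\mid w}$ are real analytic on a neighborhood of $[0,1]$, then the condition in (i) is necessary and sufficient.
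\item If the $q_{z\mid w}$ are continuous and the model is identified, then $d_w\ge3$, and the matrix $(q_{z\mid w}(u))_{w,z}$ has rank less than $d_w$ for every $u$.
\end{enumerate}
\end{theorem}

Part (iii) reverses the usual role of the rank condition. When the order condition fails, full rank at a single point rules out identification.

The mechanism behind part (i) is as follows. A competing model places its $s$-quantile under treatment $z$ at some true rank $t_z$. Independence from the instrument forces $t=(t_0,\dots,t_K)$ to be a zero of
$$\Phi(t)=\sum_z\int_0^{t_z}\bb_z(u)\,du.$$
Since $\sum_z\bb_z=0$, the lower limit of integration can be replaced by any common value. Let $J$ be a single-channel interval, let $t\in J^{d_z}$, and take $t_{z_0}$ as the lower limit. In the basis $\{e_1+\lambda(t_{z_0})e_2,\ e_2\}$, the second coordinate of $\Phi(t)$ is
\begin{equation}\label{key}
\sum_{z\ne z_0}\int_{t_{z_0}}^{t_z}\{\lambda(u)-\lambda(t_{z_0})\}\,a_z(u)\,du.
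\end{equation}
Each term is positive unless $t_z=t_{z_0}$. One equation therefore imposes $K$ restrictions.

\medskip\noindent\textbf{Example.} Suppose that individuals first decide whether to participate and then choose one of $K\ge3$ programs, and that the instrument affects only the first decision:
\begin{equation}\label{twostage}
q_{0\mid w}(u)=1-c_w(u),\qquad q_{z\mid w}(u)=c_w(u)\mu_z(u)\quad(z\ge1).
\end{equation}
Here the $\mu_z$ sum to one and are bounded away from zero, but are otherwise arbitrary. A related restriction, compliance at the extensive margin only, is studied by Rose and Shem-Tov (2021). Let participation be logistic, $c_w(u)=1/(1+e^{-\beta_w-\theta u})$ with $\beta_0<\beta_1<\beta_2$. For $z\ge1$, the vector $\bb_z(u)$ is then a positive multiple of
$$\left(1,\ \frac{e^{\beta_2}-e^{\beta_0}}{e^{\beta_1}-e^{\beta_0}}\cdot\frac{1+e^{\beta_1+\theta u}}{1+e^{\beta_2+\theta u}}\right).$$
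The second coordinate is strictly monotone when $\theta\ne0$. Hence all $K+1$ functions $\varphi(z,\cdot)$ are identified as soon as participation depends on the unobserved rank.

\subsection{The degree of endogeneity}

Let $g_z(v)=F_{U\mid Z}^{-1}(v\mid z)$. The $v$-quantile of $T$ among those who take treatment $z$ is $\varphi(z,g_z(v))$, while the causal quantile is $\varphi(z,v)$. We fix $\gamma\in(0,1/2]$, put $\mathcal I=[0,1-\gamma]$, and measure endogeneity by
$$\delta=\max_z\sup_{v\in\mathcal I}|g_z(v)-v|.$$
This is the largest bias of the naive quantiles on $\mathcal I$, in units of rank. The tests of CFV are based instead on
$$D(v,w)=\PP(V_T\le v\mid W=w)-v=\sum_zQ_{z\mid w}(g_z(v))-v.$$
We write $\|D\|=\max_w\sup_{v\in\mathcal I}|D(v,w)|$. Under \ref{B1}, the density of $U$ given $Z$ lies in $[\kappa,1/\kappa]$, and $\EX F_{U\mid Z}(v\mid Z)=v$. Therefore, for $v\le v'$,
\begin{equation}\label{gfacts}
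\kappa(v'-v)\le g_z(v')-g_z(v)\le(v'-v)/\kappa,\qquad\min_zg_z(v)\le v\le\max_zg_z(v).
\end{equation}
We need two further assumptions.
\begin{enumerate}[label=(B\arabic*),start=2]
\item $C\indep(T,W)\mid Z$, and $\PP(C>\tau_z\mid Z=z)\ge\kappa$ for all $z$, where $\tau_z=F^{-1}_{T\mid Z}(1-\gamma/2\mid z)$.\label{B2}
\item $d_w=3$ and $\bb_z(u)=a_z(u)(1,\lambda(u))$ on $[0,1]$, where $a_z\ge\kappa$ for $z\ge1$ and $\lambda(u)-\kappa u$ is nondecreasing.\label{B3}
\end{enumerate}
The first part of \ref{B2} is the censoring assumption of CFV. Assumption \ref{B3} is a uniform version of the requirement that $[0,1]$ be a single-channel interval. It implies $|\lambda|\le1/\kappa$.

\begin{proposition}\label{propquad}
Under \ref{B1} and \ref{B3}, we have $\|D\|\ge\kappa^3\delta^2/32$.
\end{proposition}
\begin{proof}
Fix $v\in\mathcal I$ and let $t_z=g_z(v)$. The coordinates of $\Phi(t)$ are $\Phi_w=D(v,w)-D(v,0)$ for $w=1,2$. By \eqref{key} and then \eqref{gfacts},
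$$\frac4\kappa\|D\|\ge\Phi_2-\lambda(t_0)\Phi_1\ge\frac{\kappa^2}2\max_z(t_z-t_0)^2\ge\frac{\kappa^2}8\max_z(t_z-v)^2.$$
Taking the supremum over $v$ gives the result.
\end{proof}

\subsection{Estimation}

We first recall the statistic of CFV. Let $\widehat F_{T\mid Z}$ be the Kaplan--Meier estimator within treatment groups, and let $\widehat V_i=\widehat F_{T\mid Z}(Y_i\mid Z_i)$. Let $\widehat F_{\widehat V_T}$ be the Kaplan--Meier estimator computed from all pairs $(\widehat V_i,\Delta_i)$, and let $\widehat F_{\widehat V_T\mid W,Z}$ be its analogue within the cells of $(W,Z)$. With $\widehat p_{Z\mid W}$ the empirical conditional frequencies, put
$$\widehat D(v,w)=\sum_z\widehat F_{\widehat V_T\mid W,Z}(v\mid w,z)\,\widehat p_{Z\mid W}(z\mid w)-\widehat F_{\widehat V_T}(v),\qquad T_n^{KS}=\sqrt n\,\|\widehat D\|.$$

Our second statistic uses \ref{B3}. Take $m$ bins $I_j=((j-1)h,jh]$ of width $h=(1-\gamma)/m$, and let
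$$\widehat N_{z,w}(j)=\frac{\#\{i:\widehat V_i\in I_j,\ \Delta_i=1,\ Z_i=z,\ W_i=w\}}{\#\{i:W_i=w\}},\qquad
\widehat\lambda_z(j)=\frac{\widehat N_{z,2}(j)-\widehat N_{z,0}(j)}{\widehat N_{z,1}(j)-\widehat N_{z,0}(j)}.$$
Ratios with a zero denominator are set to zero. The differences are of the kind used by Imbens and Rubin (1997) to recover the distribution of compliers. Their ratio estimates a weighted average of $\lambda$ over $g_z(I_j)$. Censoring only changes the weights, so no correction for it is needed. Under exogeneity $g_z(I_j)=I_j$, and every ratio in one bin should lie below every ratio in the next. We therefore reject when
$$T_n^{R}=\max_{1\le j<m}\ \max_{z,z'}\ \big\{\widehat\lambda_z(j)-\widehat\lambda_{z'}(j+1)\big\}>0.$$

\section{Power of the test statistics}\label{secrates}

Fix $K\ge3$, $\gamma\in(0,1/2]$ and $0<\kappa\le1/(8K)$. A model consists of $\varphi$ and the law of $(U,W,Z,C)$. Let $\mathcal E$ be the class of exogenous models with $d_w=3$ that satisfy \ref{B1} and \ref{B2}. Let $\mathcal M$ be the class of models that satisfy \ref{B1}--\ref{B3}, and let $\mathcal M(\rho)$ be its subset with $\delta\ge\rho$. Every model in $\mathcal M$ is identified by Theorem \ref{TH1}. For a null class $\mathcal N$, the minimax risk is
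$$R_n(\mathcal N,\rho)=\inf_\psi\Big\{\sup_{M\in\mathcal N}\EX_M\psi+\sup_{M\in\mathcal M(\rho)}\EX_M(1-\psi)\Big\},$$
where the infimum is over all tests, randomized or not.

\subsection{The unrestricted null hypothesis}

Every model in $\mathcal E$ satisfies the hypothesis $H_0:V_T\indep W$ of CFV, whose limit theory under $H_0$ does not use identification.

\begin{theorem}\label{TH2}
For $K,\gamma,\kappa$ as above, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $n^{1/4}\rho_n\to0$, then $R_n(\mathcal E,\rho_n)\to1$.
\item For every $\alpha\in(0,1)$ there are constants $k$ and $L$ such that, for all large $n$, the test that rejects when $T_n^{KS}>k$ has level at most $\alpha$ on $\mathcal E$ and power at least $1-\alpha$ on $\mathcal M(Ln^{-1/4})$.
\end{enumerate}
\end{theorem}

The lower bound also holds without censoring. It uses smooth selection probabilities whose derivatives of each order are bounded uniformly in $n$. The alternatives in its proof are identified, while the exogenous models are not.

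We use a fixed critical value because the bootstrap of CFV is designed for the stronger hypothesis $H_0^*:V_T\indep(W,Z)$. Under $H_0^*$, the representation with error term $V_T$ has constant selection probabilities, so by Lemma \ref{lemflex} the model is not identified when $d_w<d_z$. The identified exogenous models of this paper thus all satisfy $H_0$ and violate $H_0^*$.

The next result shows that the barrier $n^{-1/4}$ is present whenever the order condition fails and the selection probabilities are smooth. Its alternatives need not be identified.

\begin{proposition}\label{propgen}
Let $d_w<d_z$. Let $M$ be an exogenous model that satisfies \ref{B1} and \ref{B2}, with selection probabilities that are twice continuously differentiable on some open subinterval of $\mathcal I$. If $n^{1/4}\rho_n\to0$, there are models $M_n$ with $\delta\ge\rho_n$ for large $n$, whose selection probabilities converge uniformly to those of $M$, such that the total variation distance between the laws of the sample under $M_n$ and $M$ tends to zero.
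\end{proposition}

\subsection{The restricted null hypothesis}

A researcher who maintains \ref{B3} needs to control the level only on $\mathcal E\cap\mathcal M$. This allows a faster rate.

\begin{theorem}\label{TH3}
Let $r_n=(\log n/n)^{1/3}$. For $K,\gamma,\kappa$ as above, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $R_n(\mathcal E\cap\mathcal M,\ r_n/3)\to1$.
\item There is a constant $L$, depending only on $\kappa$, such that with $m=\lfloor(1-\gamma)/(Lr_n)\rfloor$ bins,
$$\sup_{M\in\mathcal E\cap\mathcal M}\PP_M(T_n^R>0)+\sup_{M\in\mathcal M(8Lr_n/\kappa)}\PP_M(T_n^R\le0)\to0.$$
\end{enumerate}
\end{theorem}

All models in this theorem are identified. The lower bound again holds without censoring. In its proof, the densities of $V_T$ given $(W,Z)$ have uniformly bounded first derivatives, which is the degree of smoothness assumed by CFV.

\section{Conclusion and future research}\label{secconc}

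Conditional rank tests can be tests of exogeneity even when the treatment has many more values than the instrument. For positive and continuous selection probabilities, three instrument values can suffice and two cannot. On the class $\mathcal M$, the detectable degree of endogeneity is of order $n^{-1/4}$ or $(\log n/n)^{1/3}$, depending on what is maintained under the null hypothesis. By Theorem \ref{TH1}(iii), arbitrarily small perturbations of the selection probabilities can destroy identification. The single-channel structure should therefore be justified by the way treatments are assigned, as in \eqref{twostage}.

Several questions remain. For $4\le d_w<d_z$, Theorem \ref{TH1}(i) can be applied to any three instrument values and part (iii) gives a necessary condition, but we have no full characterization. Our critical value $k$ and number of bins $m$ depend on the constants of the class. Data-driven choices, and their finite sample behavior, are left for future work.

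\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item \emph{Adaptive hypothesis testing for nonparametric quantile IV models with many endogenous regressors.} Preprint, arXiv:2612.48573.
\item Beyhum, J., Florens, J.-P. and Van Keilegom, I. (2022). Nonparametric instrumental regression with right censored duration outcomes. \emph{J. Bus. Econom. Statist.} 40, 1034--1045.
\item Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 735--763.
\item Blundell, R. and Horowitz, J. L. (2007). A non-parametric test of exogeneity. \emph{Rev. Econom. Stud.} 74, 1035--1058.
\item Caetano, C. and Escanciano, J. C. (2021). Identifying multiple marginal effects with a single instrument. \emph{Econometric Theory} 37, 464--494.
\item Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73, 245--261.
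\item Crommen, G., Florens, J.-P. and Van Keilegom, I. (2025). Tests of exogeneity in duration models with censored data. arXiv:2510.26613.
\item D'Haultf{\oe}uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 1199--1210.
\item Dovonon, P. and Renault, E. (2013). Testing for common conditionally heteroskedastic factors. \emph{Econometrica} 81, 2561--2586.
\item Feng, J. (2020). Matching points: supplementing instruments with covariates in triangular models. arXiv:1904.01159.
\item F\`eve, F., Florens, J.-P. and Van Keilegom, I. (2018). Estimation of conditional ranks and tests of exogeneity in nonparametric nonseparable models. \emph{J. Bus. Econom. Statist.} 36, 334--345.
\item Imbens, G. W. and Rubin, D. B. (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Rev. Econom. Stud.} 64, 555--574.
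\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.
\item Rose, E. K. and Shem-Tov, Y. (2021). On recoding ordered treatments as binary indicators. Working paper.
\item Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.
\item Sargan, J. D. (1983). Identification and lack of identification. \emph{Econometrica} 51, 1605--1633.
\item Song, X. and Yuan, J. (2026). Testing exogeneity in nonparametric instrumental variable models. arXiv:2611.01806.
\item Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83, 1185--1197.
\end{list}

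\appendix
\section*{Appendices}

Assumption \ref{B1} is in force throughout. Let $\one=(1,\dots,1)\in\mathbb R^{d_z}$, and call the set of its multiples the diagonal. The map $\Phi$ vanishes on the diagonal. A \emph{path} is a continuous map $t:[0,1]\to[0,1]^{d_z}$ with nondecreasing coordinates such that $t(0)=0$, $t(1)=\one$ and $\Phi(t(s))=0$ for all $s$.

\section{Technical lemmas}

\begin{lemma}\label{lempath}
(i) If every path stays on the diagonal, the model is identified. (ii) If some path with strictly increasing coordinates leaves the diagonal, the model is not identified.
\end{lemma}
\begin{proof}
(i) Let $T=\tilde\varphi(Z,\tilde U)$ be a representation of the form \eqref{model}. For $s\in(0,1)$, put $t_z(s)=\sup\{u:\varphi(z,u)\le\tilde\varphi(z,s)\}$, with $\sup\emptyset=0$. On $\{Z=z\}$, the events $\{\tilde U\le s\}$ and $\{U\le t_z(s)\}$ coincide almost surely. Hence
\begin{equation}\label{moment}
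\sum_zQ_{z\mid w}(t_z(s))=s\quad\text{for all }w.
\end{equation}
The $t_z$ are nondecreasing and $q_{z\mid w}\ge\kappa$. So \eqref{moment} shows that each $t_z$ is $1/\kappa$-Lipschitz, with limits $0$ and $1$ at the endpoints. Subtracting the equation for $w=0$ from the others shows that $t$ is a path. It stays on the diagonal, and \eqref{moment} then gives $t_z(s)=s$. Thus $\tilde U=U$ a.s., and $\tilde\varphi=\varphi$ by the continuity of $\varphi$.

(ii) For such a path, $\sigma(s)=\sum_zQ_{z\mid w}(t_z(s))$ does not depend on $w$ and is an increasing homeomorphism of $[0,1]$. Put $\tilde U=\sigma(t_Z^{-1}(U))$ and $\tilde\varphi(z,u)=\varphi(z,t_z(\sigma^{-1}(u)))$. Then $T=\tilde\varphi(Z,\tilde U)$, and $\PP(\tilde U\le\sigma(s)\mid W=w)=\sigma(s)$ for all $s$ and $w$. Since the $t_z$ are not all equal, $\tilde\varphi\ne\varphi$.
\end{proof}

\begin{lemma}\label{lemflex}
Let the $\bb_z$ be continuous on an open interval $J\subseteq(0,1)$. The model is not identified in either of the following cases.
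\begin{enumerate}[label=(\roman*)]
\item Some $\bb_z$ vanishes on $J$.
\item All vectors $\bb_z(u)$, $u\in J$, lie in a fixed subspace $E$ with $\dim E\le d_z-2$, and $\bb_0(u_0),\dots,\bb_K(u_0)$ span $E$ for some $u_0\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi\ne0$ be smooth with compact support in $J$. In case (i), take $t_z(s)=s+\epsilon\chi(s)$ for the treatment in question and let the other coordinates equal $s$. For small $\epsilon>0$, Lemma \ref{lempath}(ii) applies.

In case (ii), $\Phi(t)=\sum_z\int_{u_0}^{t_z}\bb_z$ is a $C^1$ map from $J^{d_z}$ to $E$. Choose a set $S$ of treatments such that $\{\bb_z(u_0):z\in S\}$ is a basis of $E$. By the implicit function theorem, the zeros of $\Phi$ near $u_0\one$ form a graph $t_S=f(t_{S^c})$ with $f$ of class $C^1$. This graph contains the nearby part of the diagonal. Let the support of $\chi$ be close to $u_0$. Set one coordinate in $S^c$ equal to $s+\epsilon\chi(s)$ and the others equal to $s$. Put $t_S=f(t_{S^c})$ for $s$ near $u_0$, and $t(s)=s\one$ outside the support of $\chi$. As $\epsilon\to0$, this curve converges to $s\mapsto s\one$ in $C^1$, so its coordinates are strictly increasing for small $\epsilon$. It leaves the diagonal because $|S^c|\ge2$, and Lemma \ref{lempath}(ii) applies.
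\end{proof}

\begin{lemma}\label{lemsigns}
Suppose that \eqref{channel} holds on an open interval $J\subseteq(0,1)$ with continuous $a_z$ of arbitrary sign, with $\lambda$ of class $C^1$, and with $\lambda'>0$. If at some $u_0\in J$ two of the $a_z$ are positive and two are negative, the model is not identified.
\end{lemma}
\begin{proof}
Write $a_z^\circ=a_z(u_0)$, and relabel the treatments so that $a_0^\circ,a_1^\circ>0$ and $a_2^\circ,a_3^\circ<0$. Let $\ell(s,t)=\int_0^1\lambda'(s+y(t-s))\,dy$. For $x\in\mathbb R^{d_z}$ and small $r$, define the $\mathbb R^2$-valued map
$$\Psi(s,r,x)=\sum_z\int_0^{x_z}a_z(s+ry)\,\big(1,\ y\,\ell(s,s+ry)\big)\,dy.$$
A change of variables gives
$$\Phi(s\one+rx)=r\,\Psi_1\,\{e_1+\lambda(s)e_2\}+r^2\,\Psi_2\,e_2.$$
The maps $\Psi$ and $\partial_x\Psi$ are continuous, and the last display shows that $\Psi$ is $C^1$ where $r\ne0$. Moreover,
$$\Psi(u_0,0,x)=\Big(\sum_za_z^\circ x_z,\ \tfrac12\lambda'(u_0)\sum_za_z^\circ x_z^2\Big).$$
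Choose $x^\circ$ with $x_z^\circ=0$ for $z\ge4$ and
$$\sum_{z=0}^1a_z^\circ x_z^\circ=\sum_{z=2}^3a_z^\circ x_z^\circ=0,\qquad\sum_{z=0}^1a_z^\circ(x_z^\circ)^2=-\sum_{z=2}^3a_z^\circ(x_z^\circ)^2=1.$$
Then $\Psi(u_0,0,x^\circ)=0$, $x_0^\circ\ne x_1^\circ$ and $x_2^\circ\ne x_3^\circ$. At this point, the Jacobian of $\Psi$ with respect to $(x_0,x_1)$ has determinant $a_0^\circ a_1^\circ\lambda'(u_0)(x_1^\circ-x_0^\circ)\ne0$. The implicit function theorem with continuous parameters gives a continuous solution $x(s,r)$ of $\Psi=0$ near $(u_0,0)$, with $x(u_0,0)=x^\circ$ and $x_z(s,r)=x_z^\circ$ for $z\ge2$. This solution is $C^1$ where $r\ne0$.

Let $\chi$ be smooth, positive on $(-1,1)$ and zero elsewhere, and let $r(s)=\epsilon^2\chi((s-u_0)/\epsilon)$. Put $t(s)=s\one+r(s)x(s,r(s))$ for $|s-u_0|<\epsilon$, and $t(s)=s\one$ otherwise. This curve is continuous, satisfies $\Phi(t(s))=0$ and leaves the diagonal.

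It remains to check that its coordinates are strictly increasing. For $|s-u_0|<\epsilon$, differentiating $\Phi(t(s))=0$ gives $\sum_za_z(t_z)t_z'=0$ and $\sum_z\lambda(t_z)a_z(t_z)t_z'=0$. Subtract $\lambda(s)$ times the first equation from the second and divide by $r(s)$. This gives
$$\sum_za_z(t_z)\,t_z'=0,\qquad\sum_zx_z\,\ell(s,t_z)\,a_z(t_z)\,t_z'=0,$$
a linear system for $(t_0',t_1')$. As $\epsilon\to0$, uniformly in $|s-u_0|<\epsilon$, we have $t_z'\to1$ for $z\ge2$, and the coefficients tend to $a_z^\circ$ and $\lambda'(u_0)x_z^\circ a_z^\circ$. The limiting system is nonsingular. Its solution is $t_0'=t_1'=1$, because $\sum_za_z^\circ=\sum_za_z^\circ x_z^\circ=0$. So all $t_z'$ are positive for small $\epsilon$, and Lemma \ref{lempath}(ii) applies.
\end{proof}

The next lemma is deterministic and holds for any censoring mechanism.

\begin{lemma}\label{lempooled}
Suppose that no two uncensored times in the same treatment group are equal, and let $R(v)=\#\{i:\widehat V_i\ge v\}$. For every $v\in(0,1)$ with $R(v)>0$,
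$$\big|\widehat F_{\widehat V_T}(v)-v\big|\le d_z/R(v).$$
\end{lemma}
\begin{proof}
In group $z$, let $v_1<v_2<\cdots$ be the estimated ranks of the uncensored times, let $n_1,n_2,\dots$ be the sizes of their risk sets, and put $v_0=0$. Then $v_j-v_{j-1}=(1-v_{j-1})/n_j$. For $v\in(v_{j-1},v_j]$, exactly $n_j$ members of the group have $\widehat V_i\ge v$, and none do beyond the last $v_j$. Let $\theta_z(v)=(v-v_{j-1})/(v_j-v_{j-1})$ on $[v_{j-1},v_j)$, and let $\theta_z=0$ from the last $v_j$ onwards. The function $\theta_z(v)/(1-v)$ has derivative $n_j/(1-v)^2$ on $(v_{j-1},v_j)$, and it jumps by $-1/(1-v_j)$ at each $v_j<1$. Hence $H(v)=\sum_z\theta_z(v)/(1-v)$ satisfies
$$dH=\frac{R\,dv}{(1-v)^2}-\frac{dN}{1-v},\qquad N(v)=\#\{i:\widehat V_i\le v,\ \Delta_i=1\}.$$
Let $\widehat S=1-\widehat F_{\widehat V_T}$ and $A(v)=\widehat S(v-)/R(v)$. Then $d\widehat S=-A\,dN$, and so $d\{\widehat S/(1-v)\}=A\,dH$. The step function $A$ is left continuous. It is nondecreasing, because at a rank shared by $d$ uncensored and $c$ censored observations it is multiplied by $(R-d)/(R-d-c)$. Integration by parts gives
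$$\frac{\widehat S(v)}{1-v}-1=A(v)H(v)-\int_{(0,v)}H\,dA.$$
Both terms on the right lie in $[0,\ d_zA(v)/(1-v)]$, and $A(v)\le1/R(v)$. Multiplying by $1-v$ completes the proof.
\end{proof}

Under \ref{B2}, $R(1-\gamma)$ is of order $n$, as shown in the next proof. The error on $\mathcal I$ is therefore $O_p(n^{-1})$. This order is exact, since $A\ge1/n$ and so every jump of $\widehat F_{\widehat V_T}$ is at least $1/n$.

Let $\widehat F_{T\mid W,Z}$ be the Kaplan--Meier estimator within the cells of $(W,Z)$. Let $\widehat\epsilon_n$ be the largest, over all $w$, $z$ and $t\le\tau_z$, of the absolute estimation errors of $\widehat F_{T\mid Z}(t\mid z)$, $\widehat F_{T\mid W,Z}(t\mid w,z)$ and $\widehat p_{Z\mid W}(z\mid w)$. If $\widehat\epsilon_n<\gamma/4$, then $\widehat F_{T\mid Z}(\tau_z\mid z)>1-\gamma$. In that case, for all $v\in\mathcal I$,
\begin{equation}\label{sandwich}
\{t:F_{T\mid Z}(t\mid z)\le v-\widehat\epsilon_n\}\subseteq\{t:\widehat F_{T\mid Z}(t\mid z)\le v\}\subseteq\{t:F_{T\mid Z}(t\mid z)\le v+\widehat\epsilon_n\}.
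\end{equation}

\begin{lemma}\label{lemunif}
Uniformly over the models that satisfy \ref{B1} and \ref{B2}, we have $\widehat\epsilon_n=O_p(n^{-1/2})$ and $\|\widehat D-D\|=O_p(n^{-1/2})$.
\end{lemma}
\begin{proof}
We use the inequality of Bitouz\'e, Laurent and Massart (1999). If $\widehat F$ is the Kaplan--Meier estimator of $F$ from $l$ i.i.d.\ observations with independent censoring distribution $G$, then, for an absolute constant $C_0$ and all $x>0$,
$$\PP\Big(\sqrt l\,\sup_t\,(1-G(t))\,|\widehat F(t)-F(t)|>x\Big)\le2.5\exp(-2x^2+C_0x).$$
Every cell of $(W,Z)$ has probability at least $\kappa^2$. By \ref{B2}, censoring is independent within each cell and within each treatment group, and $1-G\ge\kappa$ up to $\tau_z$. Applying the inequality conditionally on cell or group membership, and Hoeffding's inequality to the frequencies, gives the first claim.

Now let $\widehat\epsilon_n<\gamma/4$. If observation $i$ is uncensored and $Z_j=Z_i$, then $\widehat V_j\ge\widehat V_i$ if and only if $Y_j\ge Y_i$. Therefore $\widehat F_{\widehat V_T\mid W,Z}(v\mid w,z)$ is the mass that $\widehat F_{T\mid W,Z}(\cdot\mid w,z)$ gives to the middle set in \eqref{sandwich}. The density of $V_T$ given $(W,Z)$ is at most $\kappa^{-2}$, so
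$$\sup_{v\in\mathcal I}\big|\widehat F_{\widehat V_T\mid W,Z}(v\mid w,z)-F_{V_T\mid W,Z}(v\mid w,z)\big|\le(1+\kappa^{-2})\,\widehat\epsilon_n.$$
Finally, $R(1-\gamma)\ge\#\{i:Y_i\ge\tau_{Z_i}\}$, which is binomial with success probability at least $\kappa\gamma/2$. Lemma \ref{lempooled} shows that $\sup_{v\in\mathcal I}|\widehat F_{\widehat V_T}(v)-v|=O_p(n^{-1})$ uniformly. The second claim follows.
\end{proof}

Both minimax lower bounds use the following family. Let $W$ be uniform on $\{0,1,2\}$ and let
$$c_0(u)=\frac{4-u}{12},\qquad c_1(u)=\frac{8-u}{12},\qquad c_2(u)=\frac{6+2u}{12}.$$
On $[0,1]$ these functions take values in $[1/4,2/3]$, have average $1/2$, and satisfy $|c_w'|\le1/6$. Let $\eta$ be smooth with compact support in $(0,1/2)$ and $\|\eta'\|_\infty\le1/2$. The model $M_\eta$ has the selection probabilities \eqref{twostage} with
$$\mu_1=\frac{1+\eta'}K,\qquad\mu_2=\frac{1-\eta'}K,\qquad\mu_z=\frac1K\quad(z\ge3).$$
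Its structural function is $\varphi(z,u)=F_0^{-1}(F_{U\mid Z}(u\mid z))$, where $F_0$ is the standard lognormal distribution function. The censoring time is independent of all other variables and has any fixed law with $\PP(C>F_0^{-1}(1-\gamma/2))\ge\kappa$. This includes the case of no censoring.

\begin{lemma}\label{lemfamily}
The model $M_\eta$ belongs to $\mathcal M$ and has $\delta=\|\eta\|_\infty$, and $M_0$ is exogenous. Under $M_\eta$ we have $T=F_0^{-1}(V_T)$ and
\begin{equation}\label{geta}
g_1(v)=v-\eta(g_1(v)),\qquad g_2(v)=v+\eta(g_2(v)),\qquad g_z(v)=v\quad(z\ne1,2).
\end{equation}
The density of $(V_T,Z)$ given $W=w$ is $1-c_w(v)$ for $z=0$ and $c_w(g_z(v))/K$ for $z\ge1$.
\end{lemma}
\begin{proof}
We have $q_{z\mid w}\ge1/(8K)$, $a_z=\mu_z/3\ge1/(6K)$ for $z\ge1$, and $\lambda(u)=(2+3u)/4$. Also $V_T=F_{U\mid Z}(U\mid Z)$, so that $T=F_0^{-1}(V_T)$ and $F_{T\mid Z}=F_0$. Thus $M_\eta\in\mathcal M$. Since the $c_w$ average to $1/2$, the density of $U$ given $Z=z$ is $1$ for $z=0$ and $K\mu_z$ for $z\ge1$. This gives \eqref{geta} and the exogeneity of $M_0$. It also gives $\delta=\|\eta\|_\infty$, because $g_1$ and $g_2$ map $[0,1/2]\subseteq\mathcal I$ onto itself. The density of $(V_T,Z)$ given $W=w$ is $q_{z\mid w}(g_z(v))g_z'(v)$, and $\mu_z(g_z)g_z'=1/K$ for $z\ge1$.
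\end{proof}

\section{Main proofs}

In the lower bounds, $\phi$ is a fixed smooth function with compact support in $(0,5)$, $\|\phi\|_\infty=1$ and $\|\phi'\|_\infty\le1/2$. The models that we compare have the same law of $C$ given $Z$. Censoring therefore cannot increase the total variation distance, and it suffices to compare the laws of the uncensored samples.

\subsection{Proof of Theorem \ref{TH1}}

We start with (i). Let $t$ be a path, and let $s^*$ be the largest $s$ such that $t$ is on the diagonal throughout $[0,s]$. Write $t(s^*)=u^*\one$. Suppose that $u^*<1$, so that $s^*<1$. One of the finitely many single-channel intervals, say $J$, contains $[u^*,u^*+\epsilon]$ for some $\epsilon>0$. By continuity and monotonicity, $t(s)\in J^{d_z}$ for all $s$ slightly larger than $s^*$. For these $s$ the sum \eqref{key} vanishes, so $t(s)$ is on the diagonal. This contradicts the choice of $s^*$. Hence $u^*=1$ and the whole path is on the diagonal. Lemma \ref{lempath}(i) gives the result.

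Next we prove (iii). The row $(q_{z\mid0}(u))_z$ sums to one, while its differences from the other rows sum to zero. The rank of $(q_{z\mid w}(u))_{w,z}$ is therefore one plus the dimension of the span of the $\bb_z(u)$. If this rank equals $d_w$ at some point, then by continuity it does so at an interior point. Lemma \ref{lemflex}(ii) with $E=\mathbb R^{d_w-1}$ then contradicts identification, as $d_w-1\le d_z-2$. So the rank is less than $d_w$ everywhere. If $d_w=2$, this means that all $\bb_z$ vanish, which Lemma \ref{lemflex}(i) excludes.

We turn to (ii). Suppose that the model is identified, and let $J$ be an open subinterval of $[0,1]$. By Lemma \ref{lemflex}(i), we can shrink $J$ so that no $\bb_z$ has a zero in it. By (iii), the $\bb_z(u)$ are collinear for each $u$. Shrinking $J$ again, one coordinate of $\bb_0$ has no zero. Let $e_1$ be the corresponding unit vector and $e_2$ the other one. Then \eqref{channel} holds on $J$ with $a_z$ and $\lambda$ of class $C^1$, and no $a_z$ has a zero. By Lemma \ref{lemflex}(ii) with $\dim E=1$, the function $\lambda$ is not constant. After shrinking $J$ once more, and changing the signs of $e_2$ and $\lambda$ if needed, we have $\lambda'>0$. Both signs occur among the $a_z$, because they sum to zero. By Lemma \ref{lemsigns}, one sign occurs only once. Changing the signs of $e_1$, $e_2$ and all $a_z$ if needed, this sign is negative. Every closed subinterval of $J$ of positive length is then a single-channel interval.

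Finally, let the $q_{z\mid w}$ be analytic and the model identified, and fix $u_0\in[0,1]$. Since $\bb_0$ is not identically zero, $\bb_0(u)=(u-u_0)^jf(u)$ for some $j\ge0$ and some analytic $f$ with $f(u_0)\ne0$. Order the unit vectors $e_1,e_2$ so that $f=f_1e_1+f_2e_2$ with $f_1(u_0)\ne0$, and put $\lambda=f_2/f_1$. By collinearity, \eqref{channel} holds near $u_0$ with analytic $a_z$ and $\lambda$. By Lemma \ref{lemflex}, none of the functions $a_z$ and $\lambda'$ vanishes identically. Hence none of them has a zero with $0<|u-u_0|\le\epsilon$, for some $\epsilon>0$. The sign argument of the previous paragraph applies on each side of $u_0$. For small $\epsilon$, it shows that those of the intervals $[u_0-\epsilon,u_0]$ and $[u_0,u_0+\epsilon]$ that lie in $[0,1]$ are single-channel intervals. By compactness, finitely many such intervals cover $[0,1]$. \hfill$\square$

\subsection{Proof of Theorem \ref{TH2}}

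For (i), write $\rho=\rho_n$ and let $\eta(u)=\rho\,\phi(10u)$. Then $\|\eta'\|_\infty\le5\rho$, and $M_\eta\in\mathcal M(\rho)$ for large $n$ by Lemma \ref{lemfamily}. Let $g_z$ be given by \eqref{geta} and put $\bar g=K^{-1}\sum_{z\ge1}g_z$. Define a second model $M_\eta'$ with the same laws of $W$ and $C$, with structural function $F_0^{-1}(u)$ for every treatment, and with selection probabilities
$$1-c_w(\bar g(u))\quad(z=0),\qquad c_w(g_z(u))/K\quad(z\ge1).$$
These sum to one because $c_w$ is affine, and they are at least $1/(4K)$. Their averages over $w$ do not depend on $u$. Thus $M_\eta'\in\mathcal E$, and $V_T=U$ under $M_\eta'$.

In both models $T=F_0^{-1}(V_T)$. By Lemma \ref{lemfamily}, the densities of $(V_T,Z)$ given $W$ differ only at $z=0$. There both are at least $1/3$, and they differ by at most $|\bar g(v)-v|/6$. By \eqref{geta},
$$|\bar g(v)-v|=\frac{|\eta(g_2(v))-\eta(g_1(v))|}K\le\frac{2\|\eta'\|_\infty\|\eta\|_\infty}K\le\frac{10\rho^2}K.$$
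As $K\ge3$, the chi-square divergence for one observation is at most $\rho^4$. For the sample it is at most $(1+\rho^4)^n-1$, which tends to zero. So the total variation distance tends to zero, and $R_n(\mathcal E,\rho_n)\to1$.

For (ii), Lemma \ref{lemunif} gives a constant $k$ such that $\PP(\sqrt n\|\widehat D-D\|>k)\le\alpha$ for all large $n$ and all models in $\mathcal E\cup\mathcal M$. On $\mathcal E$ we have $D=0$, which gives the level. Choose $L$ with $\kappa^3L^2/32>2k$. By Proposition \ref{propquad}, $\sqrt n\|D\|>2k$ on $\mathcal M(Ln^{-1/4})$, which gives the power. \hfill$\square$

\subsection{Proof of Proposition \ref{propgen}}

Shrink the given interval so that the matrix $(q_{z\mid w}(u))_{w,z}$ has constant rank on it. This rank is less than $d_z$, so Cramer's rule gives, locally, a nonzero $C^2$ vector in the kernel. Multiplying it by a bump function, we obtain $C^2$ functions $\xi_z$ with compact support in the interval such that
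$$\sum_zq_{z\mid w}\,\xi_z=0\quad\text{for all }w,\qquad\max_z\|\xi_z\|_\infty=1.$$
Let $\epsilon=2\rho_n$ and $t_z(u)=u+\epsilon\xi_z(u)$, which is strictly increasing for large $n$. By Taylor's theorem, uniformly in $u$,
$$\sigma_w(u):=\sum_zq_{z\mid w}(t_z(u))\,t_z'(u)=1+\epsilon\Big(\sum_zq_{z\mid w}\xi_z\Big)'(u)+O(\epsilon^2)=1+O(\epsilon^2).$$
Let $M_n$ have structural function $\varphi(z,t_z(u))$ and selection probabilities $q_{z\mid w}(t_z(u))t_z'(u)/\sigma_w(u)$. Keep the laws of $W$ and of $C$ given $Z$, with $C\indep(T,W)\mid Z$. The selection probabilities converge uniformly to those of $M$.

Under $M_n$ we have $T=\varphi(Z,U^*)$ with $U^*=t_Z(U)$. The density of $(U^*,Z)$ given $W=w$ is $q_{z\mid w}(u)/\sigma_w(t_z^{-1}(u))$. The likelihood ratio of $(T,W,Z)$ with respect to $M$ is therefore $1+O(\epsilon^2)$ uniformly, and the chi-square divergence for the sample is $(1+O(\epsilon^4))^n-1\to0$. Since $M$ is exogenous, under $M_n$
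$$F_{U\mid Z}(u\mid z)=\PP(U^*\le t_z(u)\mid Z=z)=u+\epsilon\xi_z(u)+O(\epsilon^2).$$
Evaluating this at a point where $|\xi_z|=1$ shows that $\delta\ge\epsilon/2=\rho_n$ for large $n$. \hfill$\square$

\subsection{Proof of Theorem \ref{TH3}}

For (i) we use the mixture method of Ingster (see Ingster and Suslina, 2003). Let $\rho=r_n/3$ and $N=\lfloor1/(10\rho)\rfloor$. For $j=0,\dots,N-1$, let $\eta_j(u)=\rho\,\phi(u/\rho-5j)$. These functions are supported in the disjoint intervals $J_j=(5j\rho,5(j+1)\rho)\subseteq(0,1/2)$. By Lemma \ref{lemfamily}, $M_{\eta_j}\in\mathcal M(\rho)$, while the model $M_0$ with $\eta=0$ is in $\mathcal E\cap\mathcal M$.

Let $\Lambda_j$ be the likelihood ratio of $(T,W,Z)$ under $M_{\eta_j}$ with respect to $M_0$. It equals $c_W(g_Z(V_T))/c_W(V_T)$ if $Z\ge1$, and $1$ otherwise. By \eqref{geta}, $|\Lambda_j-1|\le\rho\,1(V_T\in J_j)$. Under $M_0$ we therefore have $\EX\Lambda_j\Lambda_l=1$ for $j\ne l$, and $\EX\Lambda_j^2\le1+5\rho^3$. The chi-square divergence of the uniform mixture of the $N$ sample laws from the sample law under $M_0$ is thus at most
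$$N^{-1}\exp(5n\rho^3)=N^{-1}n^{5/27}.$$
This tends to zero, because $N$ is of order $(n/\log n)^{1/3}$. Part (i) follows.

We prove (ii) in three steps. Note that $h\ge Lr_n$ and $h/(Lr_n)\to1$. All probability statements are uniform over $\mathcal M$, and the constants $C_1,C_2$ depend only on $\kappa$.

\medskip\noindent\emph{Step 1: the estimation error.} For an interval $I\subseteq[0,1-\gamma/2]$, Assumption \ref{B2} gives
$$N_{z,w}(I):=\PP(V_T\in I,\ \Delta=1,\ Z=z\mid W=w)=\int_{g_z(I)}q_{z\mid w}(u)S_z(u)\,du,$$
where $S_z(u)=\PP(C\ge\varphi(z,u)\mid Z=z)\in[\kappa,1]$. By \ref{B3},
$$\lambda_z(I):=\frac{N_{z,2}(I)-N_{z,0}(I)}{N_{z,1}(I)-N_{z,0}(I)}=\frac{\int_{g_z(I)}\lambda\,|a_z|\,S_z}{\int_{g_z(I)}|a_z|\,S_z}.$$
This includes $z=0$, since $a_0=-\sum_{z\ge1}a_z\le-\kappa$. The weights $|a_z|S_z$ lie in $[\kappa^2,1]$. By \eqref{gfacts}, the denominators are at least $\kappa^3|I|$ in absolute value.

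Let $\widetilde N_{z,w}(I)$ be the empirical version of $N_{z,w}(I)$, computed from the true ranks. With probability tending to one, each instrument value occurs at least $\kappa n/2$ times. Condition on such values $W_1,\dots,W_n$. If $|I|\le3h$, then $\widetilde N_{z,w}(I)$ is an average of independent Bernoulli variables with mean at most $3h/\kappa$. By Bernstein's inequality, for large $n$ it deviates from its mean by more than $\frac12C_1(h\log n/n)^{1/2}$ with probability at most $2n^{-3}$, if $C_1$ is large enough. Apply this to the $O(n^2)$ such intervals with endpoints in $n^{-1}\mathbb Z$. Any interval of length at most $2h$ lies between two of them whose means differ by at most $4/(\kappa n)$. Hence, with probability tending to one,
\begin{equation}\label{osc}
\max_{z,w}\ \sup_{|I|\le2h}\big|\widetilde N_{z,w}(I)-N_{z,w}(I)\big|\le C_1(h\log n/n)^{1/2}\le C_1L^{-3/2}h^2.
\end{equation}

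By Lemma \ref{lemunif}, we may also assume that $\widehat\epsilon_n\le\kappa^2h/8<\gamma/4$. Let
$$\widehat I_{z,j}=\big\{v\in(0,1):\widehat F_{T\mid Z}(F_{T\mid Z}^{-1}(v\mid z)\mid z)\in I_j\big\}.$$
By \eqref{sandwich}, this is an interval whose endpoints are within $\widehat\epsilon_n$ of those of $I_j$. It lies in $[0,1-\gamma/2]$ and has length between $h/2$ and $2h$. Moreover, $\widehat N_{z,w}(j)=\widetilde N_{z,w}(\widehat I_{z,j})$. Using \eqref{osc}, the bound on the denominators and $|\lambda|\le1/\kappa$, we obtain for large $n$
\begin{equation}\label{ratioerr}
\max_{z,j}\big|\widehat\lambda_z(j)-\lambda_z(\widehat I_{z,j})\big|\le C_2L^{-3/2}h<\kappa^3h/8,
\end{equation}
where $L$ is chosen so that the last inequality holds. We show that the test makes no error on the event just described.

\medskip\noindent\emph{Step 2: the null hypothesis.} Here $g_z(v)=v$. Fix $j<m$ and $z,z'$. Then $\lambda_z(\widehat I_{z,j})=\int\lambda\,d\nu$ and $\lambda_{z'}(\widehat I_{z',j+1})=\int\lambda\,d\nu'$, where $\nu$ and $\nu'$ are probability measures with densities at most $2/(\kappa^2h)$. The measure $\nu$ is supported to the left of $jh+\widehat\epsilon_n$, and $\nu'$ is supported to the right of $jh-\widehat\epsilon_n$. Each gives mass at most $1/2$ to the interval between these two points. Hence $\nu'$ is stochastically larger than $\nu$.

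The density bound also shows that the mean of $\nu$ is at most $jh+\widehat\epsilon_n-\kappa^2h/4$, and that the mean of $\nu'$ is at least $jh-\widehat\epsilon_n+\kappa^2h/4$. Since $\lambda(u)-\kappa u$ is nondecreasing,
$$\int\lambda\,d\nu'-\int\lambda\,d\nu\ge\kappa\,(\kappa^2h/2-2\widehat\epsilon_n)\ge\kappa^3h/4.$$
Together with \eqref{ratioerr}, this gives $T_n^R<0$.

\medskip\noindent\emph{Step 3: the alternative.} For large $n$ we have $\delta\ge8Lr_n/\kappa\ge7h/\kappa$. By \eqref{gfacts}, there are $v\in\mathcal I$ and $z,z'$ with $g_z(v)-g_{z'}(v)\ge7h/\kappa$. Choose $1\le j<m$ with $|v-jh|\le h$. All points of $\widehat I_{z,j}$ and $\widehat I_{z',j+1}$ are within $3h$ of $v$. By \eqref{gfacts} again, every point of $g_z(\widehat I_{z,j})$ exceeds every point of $g_{z'}(\widehat I_{z',j+1})$ by at least $h/\kappa$. Assumption \ref{B3} then gives
$$\lambda_z(\widehat I_{z,j})-\lambda_{z'}(\widehat I_{z',j+1})\ge h,$$
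and \eqref{ratioerr} gives $T_n^R>0$. \hfill$\square$

\end{document}
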